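\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\Filter}{\mathrm{Filter}}
\newcommand{\Block}{\mathrm{Block}}

\title{Spectral Filtering by Coordinate Swaps:\\ List-Decodable Learning of Arbitrary Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list-decodable learning, only an $\alpha$ fraction of the data is genuine, and the learner returns a short list containing a good hypothesis. For discrete product distributions, existing efficient methods control the Euclidean error of the mean. When some symbols are rare, this gives no dimension-free guarantee on the distribution. We give a two-stage algorithm for arbitrary product distributions on $[q]^n$. The first stage is a spectral filter that calibrates itself by swapping coordinates between data points. The second stage conditions on a few symbols and selects hypotheses by likelihood. For every $1\le t\le\log_2(1/\alpha)$, the algorithm takes time $(nq/\alpha)^{O(t)}$ and returns $O(1/\alpha)$ product distributions, one of which is within total variation distance $1-\exp(-t\alpha^{-O(1/t)})$ of the truth. For the largest $t$, the distance is $1-\alpha^{O(1)}$, which is statistically optimal up to the constant in the exponent. A statistical query lower bound matches the trade-off between time and error.
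\end{abstract}

\section{Introduction}

Product distributions are a basic model for categorical data such as survey answers, genetic markers and word occurrences. When data are pooled from unverified sources, the population of interest may account for a small share of the records, and the other records need not follow any model. Can a product distribution be learned efficiently when most of the data are chosen by an adversary?

If the genuine fraction is $\alpha\le 1/2$, the adversary can imitate about $1/\alpha$ different distributions, so the learner must be allowed to return a list \cite{BBV,CSV}. Efficient algorithms are known for finding a list that contains an estimate of the mean with dimension-free Euclidean error \cite{CSV,DKS,KSS}. This is the right measure of error when every symbol has probability bounded away from zero. It is inadequate for sparse data. The products of $n$ copies of $\mathrm{Bernoulli}(0)$ and of $\mathrm{Bernoulli}(n^{-1/2})$ have means at distance one, yet their total variation distance is at least $1-e^{-\sqrt n}$.

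A guarantee on the distribution has to measure each coordinate on the scale of its own variance. With a small fraction of outliers, this can be done efficiently \cite{DKKLMS,ADKL}. With a majority of outliers, the adversary controls the empirical variances, and several candidates with very different scales may be present at once. To our knowledge, no efficient algorithm with a dimension-free guarantee on the distribution was known in this regime, even for binary coordinates.

We solve this problem for every finite alphabet, with no assumption on the marginals. Our first stage returns at most $\lceil1/\alpha\rceil$ hypotheses in time $(nq/\alpha)^{O(t)}$. For one of them, the squared Hellinger errors of the $n$ marginals sum to $t\alpha^{-O(1/t)}$. This holds even if the adversary chooses which genuine points survive. When the adversary only adds points, our second stage gives total variation distance $1-\exp(-t\alpha^{-O(1/t)})$ with a list of size $O(1/\alpha)$. Thus polynomial time suffices for distance $1-\exp(-O(\alpha^{-c}))$ with any fixed $c>0$, and quasi-polynomial time suffices for distance $1-\alpha^{O(1)}$. We then prove lower bounds of the same form.

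The main idea is to avoid estimating the variances before filtering. Two independent draws from a product distribution keep their joint law when any set of coordinates is exchanged between them. Hence each pair of data points supplies its own reference distribution, whatever the unknown marginals are. We use this reference in a spectral filter on pairs, and alternate the filter with a combinatorial step that separates points living on different scales.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setting} defines the problem. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:analysis} states the upper and lower bounds. Section~\ref{sec:batches} treats identically distributed coordinates, and Section~\ref{sec:conclusions} concludes. The appendices contain the proofs.

\section{Related Work}\label{sec:related}

List-decodable learning originates with Balcan, Blum and Vempala \cite{BBV} and Charikar, Steinhardt and Valiant \cite{CSV}. The latter estimate the mean to Euclidean error $\widetilde O(\alpha^{-1/2})$ under a covariance bound. Higher moments reduce the error to $O_t(\alpha^{-O(1/t)})$ for spherical Gaussians \cite{DKS} and for distributions with certifiably bounded moments \cite{KSS}. These methods measure error against a known bound on the scale. Ivkov and Kothari \cite{IK} and Diakonikolas et al.\ \cite{DKLPP} allow an unknown covariance. They assume hypercontractivity or related bounds on quadratic polynomials, which sparse Bernoulli variables do not satisfy uniformly.

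For arbitrary binary product distributions and a small fraction of outliers, Diakonikolas et al.\ \cite{DKKLMS} obtain dimension-free total variation error, and Arulandu et al.\ \cite{ADKL} obtain a nearly optimal rate. Another line of work learns mixtures of product distributions \cite{FOS,CM,GJMRS}. It relies on the low rank of moment matrices, which arbitrary outliers destroy.

We use several existing ideas. Spectral filtering comes from \cite{DKKLMS}, and we use the soft form described in \cite{DHL}. Liu and Li \cite{LL} use tensor powers of differences to test whether two points have the same source. Kamath et al.\ \cite{KLSU} remove unknown scales recursively in private estimation. Our extraction of sets from a graph is an instance of dependent random choice \cite{FS}. Conditioning has been used for list decoding by Raghavendra and Yau \cite{RY}, who apply it to pseudo-distributions. Our final selection is the approximately stable committee of Jiang, Munagala and Wang \cite{JMW}, which builds on \cite{CJMW}. The lower bound uses the standard device of hiding a moment-matching distribution on a few coordinates \cite{BFJKMR,CM}; a Gaussian counterpart appears in \cite{DKS}.

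\section{Problem Setting}\label{sec:setting}

Write $[q]=\{1,\dots,q\}$ with $q\ge2$, and let $P=P_1\otimes\cdots\otimes P_n$ be an unknown distribution on $[q]^n$. An \emph{item} is a pair $w=(i,u)\in[n]\times[q]$. A point $x$ \emph{contains} $w$ if $x_i=u$, and we put $P_w=P_i(u)$. We identify $x$ with the indicator vector of its items. A vector $f\in\R^{nq}$ then defines the function $f(x)=\langle f,x\rangle=\sum_i f_i(x_i)$.

The input is a data set $\Omega$ of $N$ points, with repetitions allowed, and a number $\alpha\in(0,1/2]$. We consider two adversaries, both of which see the genuine points.
\begin{itemize}
\item In the \emph{additive model}, $\lceil\alpha N\rceil$ points are drawn independently from $P$, and the adversary adds the rest.
\item In the \emph{replacement model}, $N$ points are drawn independently from $P$, and the adversary replaces at most $(1-\alpha)N$ of them.
\end{itemize}
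The first is the usual model of list decoding and is a special case of the second. The genuine points in $\Omega$ are called \emph{inliers}.

For product distributions $P$ and $Q$, define
\[
h(P,Q)^2=\sum_w\big(\sqrt{P_w}-\sqrt{Q_w}\big)^2,\qquad
\ov(P,Q)=\sum_x\min\{P(x),Q(x)\}=1-d_{\rm TV}(P,Q).
\]
The function $h$ is a metric. The overlap $\ov$ satisfies
\begin{equation}\label{eq:ov}
\ov(P,Q)\le\prod_i\sum_u\sqrt{P_i(u)Q_i(u)}\le \exp\big(-h(P,Q)^2/2\big),
\end{equation}
so a lower bound on the overlap is the stronger guarantee.

Let $\mu$ be the uniform probability measure on $\Omega$, and let $\mu_2=\mu\otimes\mu$. Integrals over points and pairs are taken with respect to these measures. For nonempty $T\subseteq\Omega$, let $Q^T$ be the product of the empirical marginals of $T$. A \emph{graph} is a symmetric set $E\subseteq\Omega\times\Omega$, with loops allowed, and $E(x)$ is the set of neighbors of $x$. Throughout, $t$ is an integer with $1\le t\le\log_2(1/\alpha)$, and
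\[
\gamma=(\alpha/100)^3,\qquad \eps_j=\gamma^{4j+8},\qquad \rho=\sqrt t\,\gamma^{-70/t}.
\]
We often use $\gamma\le10^{-6}8^{-t}$. Running time counts arithmetic operations, and no constants are optimized.

\section{Our Algorithm}\label{sec:alg}

The first stage finds subsets of the data whose marginals approximate $P$ in the metric $h$. The second stage calls the first as a subroutine and produces hypotheses with large overlap.

\subsection{Stage 1: Localizing the Inliers}

For two points $x,y$, let $\phi(x,y)=(x-y)^{\otimes t}$ and $\Phi=\phi\phi^{\top}$. A \emph{swap} exchanges $x_i$ and $y_i$ for all $i$ in some subset of $[n]$. Let $\bar\Phi(x,y)$ be the average of $\Phi$ over all $2^n$ swaps of $(x,y)$. This matrix is easy to compute. An entry of $\Phi$ is indexed by $2t$ items. It is kept if every coordinate occurs an even number of times among them, and is set to zero otherwise.

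\begin{proposition}\label{prop:swap}
For every product distribution $P$, matrix $A\succeq0$ and $\eta>0$,
\begin{equation}\label{eq:null}
\E_{P\otimes P}\big[\langle A,\Phi\rangle\,\mathbf 1\{\langle A,\bar\Phi\rangle\le\eta\}\big]\le\eta .
\end{equation}
For $v=f^{\otimes t}$, we have $v^\top\Phi v=(f(x)-f(y))^{2t}$ and
$v^\top\bar\Phi v\le t^t\big(\sum_i(f_i(x_i)-f_i(y_i))^2\big)^t$.
\end{proposition}
\begin{proof}
Both $P\otimes P$ and $\bar\Phi$ are invariant under swaps. We may therefore replace $\Phi$ by $\bar\Phi$ in \eqref{eq:null}, which proves the inequality. A random swap multiplies the terms $f_i(x_i)-f_i(y_i)$ by independent signs. The last claim is then Khintchine's inequality, whose constant is $(2t-1)!!\le t^t$.
\end{proof}

The proposition suggests removing pairs until the empirical average of $\Phi$ is dominated by a multiple of the average of $\bar\Phi$.

\paragraph{The graph $\Filter(S,\eps)$.} For $S\subseteq\Omega$, start with weights $\nu=1$ on $S\times S$. While there is a vector $v$ with
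\begin{equation}\label{eq:test}
\int_{S\times S}\nu\, v^\top\Phi v>\eps^{-4}\int_{S\times S}v^\top\bar\Phi v,
\end{equation}
scale $v$ so that the maximum of $v^\top\Phi v$ on the support of $\nu$ is one, and replace $\nu$ by $\nu\,(1-v^\top\Phi v)$. Return the pairs with $\nu\ge1/2$. Finding $v$ is an eigenvalue problem. Each iteration sets another weight to zero, so there are at most $N^2$ iterations.

\paragraph{The set $\Block(E,a)$.} For a graph $E$ and a point $a\in\Omega$, let $E'$ join $x$ and $y$ when $\mu(E(x)\cap E(y))\ge\gamma^3$. Return
\[
\big\{y:\ \mu(E'(y)\cap E(a))\ge\tfrac23\,\mu(E(a))\big\},
\]
unless this set or $E(a)$ has measure less than $\gamma/2$, in which case return the empty set.

\medskip
One call to the filter is not enough. The right side of \eqref{eq:test} averages over all pairs, so outliers with large variance can hide differences on the scale of the inliers. We therefore alternate the two operations. Each round shrinks the range of scales within a block.

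\medskip\noindent\textbf{Algorithm 1: Localization.}
\begin{enumerate}[(1)]
\item Let $R\ge0$ be the least integer with $\eps_R\le n^{-t}$, and set $E_R=\Omega\times\Omega$.
\item For $j=R-1,\dots,0$, scan the sets $S=\Block(E_{j+1},a)$, $a\in\Omega$. Select $S$ if $S\times S$ has measure greater than $\eps_j$ outside the squares already selected in this round. Let $E_j$ be the union of $\Filter(S,\eps_j)$ over the selected sets.
\item For $a,b\in\Omega$, set $S_a=\Block(E_0,a)$ and $T_{ab}=\Block(\Filter(S_a,\eps_0),b)$.
\item Among the distributions $Q^{T_{ab}}$ with $\mu(T_{ab})\ge\alpha-\gamma$, return a maximal family whose pairwise $h$-distances exceed $3\rho$.
\end{enumerate}

\subsection{Stage 2: Likelihood Refinement}

Inequality \eqref{eq:ov} cannot be reversed. Suppose that $q=1/\alpha$, $n=\lceil\log q\rceil$, and the data are split equally among the $q$ constant strings. The uniform distribution has $h^2=O(\log(1/\alpha))$ from each of the $q$ point masses, but its overlap with each is only $\exp(-\Theta(\log^2(1/\alpha)))$.

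In this example, the estimate gives far too little probability to items that the inliers contain. Keeping only the points that contain such an item raises the proportion of inliers, and this cannot happen many times. The second stage guesses these items.

\medskip\noindent\textbf{Algorithm 2: Refinement.} Run steps (1)--(3) independently $\lceil(nq/\gamma)^{6t}\log(2/\delta)\rceil$ times. Abandon a trial if it meets an empty set or pins a coordinate twice.
\begin{enumerate}[(1)]
\item Set $U=\Omega$.
\item Run steps (1)--(3) of Algorithm 1 on the data set $U$, and let $T=T_{ab}$ for independent uniform $a,b\in U$. If $t$ coordinates are pinned, go to (3). Otherwise go to (3) with probability $1/2$. In the remaining case, choose a uniform item $(i,u)$, \emph{pin} coordinate $i$, set $U=\{x\in T:x_i=u\}$, and repeat (2).
\item Form a candidate product distribution $Q$. For unpinned $i$, set $Q_i=Q^T_i$. For the pinned coordinates $i_1,\dots,i_k$, draw uniform symbols $y_1,\dots,y_k$. Let $Q_{i_j}$ be the empirical law of $x_{i_j}$ among the points of $\Omega$ with $x_{i_1}=y_1,\dots,x_{i_{j-1}}=y_{j-1}$.
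\item After all trials, use Lemma~\ref{lem:committee} to return a list $\mathcal L$ of at most $400/\alpha$ candidates such that every candidate $Q$ satisfies
\begin{equation}\label{eq:stable}
\mu\big\{x:\ Q(x)>\max_{Q'\in\mathcal L}Q'(x)\big\}\le\alpha/2 .
\end{equation}
\end{enumerate}
In step (4), the data points act as voters who rank the candidates by likelihood. This avoids any need for a triangle inequality, which the overlap lacks.

\section{Error Analysis}\label{sec:analysis}

Below, $C$ is a sufficiently large universal constant, $\delta\in(0,1)$, and the sample size satisfies
\begin{equation}\label{eq:N}
N\ge(nq/\alpha)^{Ct}\log(2/\delta).
\end{equation}
Our first theorem describes the output of Stage 1. It is proved in Appendix~\ref{app:one}.

\begin{theorem}\label{thm:one}
Let $P$ be any product distribution on $[q]^n$, and assume \eqref{eq:N}. In the replacement model, Algorithm 1 runs in time $\mathrm{poly}(N)$ and returns at most $\lceil1/\alpha\rceil$ product distributions. With probability at least $1-\delta$, one of them satisfies
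\[
h(P,Q)^2\le t\,\alpha^{-C/t}.
\]
\end{theorem}

The second theorem gives the guarantee in total variation. It is proved in Appendix~\ref{app:two}.

\begin{theorem}\label{thm:two}
Let $P$ be any product distribution on $[q]^n$, and assume \eqref{eq:N}. In the additive model, Algorithm 2 runs in expected time $\mathrm{poly}(N)$ and returns at most $400/\alpha$ product distributions. With probability at least $1-\delta$, one of them satisfies
\[
d_{\rm TV}(P,Q)\le1-\exp\big(-t\,\alpha^{-C/t}\big).
\]
\end{theorem}

Neither error bound depends on $n$, on $q$ or on the smallest marginal probability. For $t=\lfloor\log_2(1/\alpha)\rfloor$, they become
\begin{equation}\label{eq:best}
h(P,Q)^2=O(\log(1/\alpha))\qquad\text{and}\qquad d_{\rm TV}(P,Q)\le1-\alpha^{O(1)}.
\end{equation}

We state the lower bounds for data drawn from a distribution $D$ with $D\ge2\alpha P$ pointwise. Such a sample is an instance of the additive model except with probability $e^{-\alpha N/4}$. A statistical query algorithm \cite{Kearns} with tolerance $\tau$ accesses $D$ only by requesting expectations of $[-1,1]$-valued functions, which are answered to within $\tau$. Appendix~\ref{app:three} proves the following.

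\begin{theorem}\label{thm:three}
Let $q=2$, let $s\ge2t$ and $n\ge2s^2$ be integers, and put $M=(n/(2s))^{t+1}$. Suppose that an algorithm returns at most $M/3$ product distributions. Suppose also that, for every product $P$ and every $D\ge2\alpha P$, one of them satisfies $h(P,Q)^2\le s/8$ with probability at least $2/3$.
\begin{enumerate}[(a)]
\item Then $s>\log_2(1/(2\alpha))$, even if the algorithm is given $D$ exactly.
\item If $(es/t)^t\le1/(4\alpha)$ and the algorithm uses statistical queries of tolerance $\tau$, then it makes at least $\tau^22^{-s}M/3$ queries.
\end{enumerate}
\end{theorem}

By part (a) and \eqref{eq:ov}, both bounds in \eqref{eq:best} are optimal up to their hidden constants, for any list size that does not grow with $n$. To interpret part (b), fix a target error $\Delta\ge C'\log(1/\alpha)$ with $C'$ large, and set
\[
t^*=1+\frac{\log(1/\alpha)}{\log\big(\Delta/\log(1/\alpha)\big)}.
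\]
Theorems~\ref{thm:one} and~\ref{thm:two} reach $h^2\le\Delta$ and $\ov\ge e^{-\Delta}$ in time $(nq/\alpha)^{O(t^*)}$. Conversely, take $s=\lceil16\Delta\rceil$ and $t=\lfloor ct^*\rfloor$ for a small constant $c$. If $t\ge1$ and $n$ is large, part (b) shows that either guarantee requires $n^{\Omega(t^*)}$ queries or tolerance $n^{-\Omega(t^*)}$. This is evidence that the exponent cannot be improved; it is not a lower bound against all algorithms.

Since $\sum_w(P_w-Q_w)^2\le4h(P,Q)^2$, Theorem~\ref{thm:one} includes a Euclidean guarantee of the same form as those in \cite{DKS,KSS}. The example in the introduction shows that a Euclidean guarantee implies neither of our theorems. Compared with \cite{DKKLMS,ADKL}, we cover the complementary regime in which outliers are the majority.

\section{Untrusted Batches}\label{sec:batches}

Suppose that each of $N$ users submits $n$ symbols, and that honest users draw theirs independently from one distribution $p$ on $[q]$. This is the untrusted batch model of Qiao and Valiant \cite{QV}. Efficient algorithms with total variation guarantees are known when most users are honest \cite{CLM,JO}. Taking $P=p^{\otimes n}$, we can allow a dishonest majority and measure the error in Hellinger distance.

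\begin{corollary}
Under the conditions of Theorem~\ref{thm:one} with $P=p^{\otimes n}$, replace each output $Q$ by $\hat p=\frac1n\sum_iQ_i$. With probability at least $1-\delta$, one of the resulting distributions satisfies
\[
\sum_u\big(\sqrt{p(u)}-\sqrt{\hat p(u)}\big)^2\le t\,\alpha^{-C/t}/n .
\]
\end{corollary}
\begin{proof}
The left side is convex in $\hat p$, so it is at most $h(P,Q)^2/n$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Arbitrary discrete product distributions can be list-decoded with dimension-free error in polynomial time, and with statistically optimal error in quasi-polynomial time. Invariance under coordinate swaps takes the place of the known bound on the scale that earlier filters require.

The constants in our exponents are large, and the algorithm is not intended for practical use. We have proved the total variation guarantee only in the additive model. Extending it to the replacement model, and extending either theorem to Bayesian networks with a known graph, remain open.

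\appendix

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

We first isolate what is needed from the genuine sample. We then state the properties of the two subroutines and combine them into a guarantee for the sets $T_{ab}$.

Put $\xi=\gamma^{16}(nq)^{-2t}$. The choice of $R$ gives $\eps_R\ge\gamma^8n^{-t}$, so $\xi\le\eps_j^2$ for all $j\le R$. Call a distribution $\hat P$ \emph{regular for $P$} if:
\begin{itemize}
\item[(R1)] $|\hat P(H)-P(H)|\le\xi$ for every halfspace $H\subseteq\R^{nq}$;
\item[(R2)] $\E_{\hat P\otimes\hat P}\big[\min\{1,\langle A,\Phi\rangle\}\mathbf 1\{\langle A,\bar\Phi\rangle\le\eta\}\big]\le\eta+\xi$ for all $A\succeq0$ and $\eta>0$.
\end{itemize}
Call $G\subseteq\Omega$ \emph{clean for $P$} if the restriction of $\mu$ to $G$, viewed as a measure on $[q]^n$, is at most $2\hat P$ for some regular $\hat P$. For a graph $E$ and a function $F$ on $\Omega$, write
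\[
\En(E,F)=\int_E(F(x)-F(y))^{2t}.
\]

\begin{lemma}\label{lem:filter}
Let $E=\Filter(S,\eps)$.
\begin{enumerate}[(a)]
\item For all $f\in\R^{nq}$, \ $\En(E,f)\le2\eps^{-4}t^t\int_{S\times S}\big(\sum_i(f_i(x_i)-f_i(y_i))^2\big)^t$.
\item If $G$ is clean and $\xi\le\eps^2$, then $\mu_2\big((G\cap S)^2\setminus E\big)\le17\eps^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:block}
Let $E$ be a graph.
\begin{enumerate}[(a)]
\item Every $S=\Block(E,a)$ contains no isolated vertex of $E$, and satisfies $\En(S\times S,F)\le\gamma^{-6}\En(E,F)$ for all $F$.
\item If $\mu(G)\ge\gamma$ and $\mu_2(G^2\setminus E)\le\eta\le\gamma^4/2$, then the points $a$ with $\mu(G\setminus\Block(E,a))\le\eta/\gamma^3$ have measure at least $\gamma/4$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:rounds}
The graphs $E_j$ of Algorithm 1 have the following properties.
\begin{enumerate}[(a)]
\item For all $f\in[0,1]^{nq}$, the function $F(x)=\sqrt{f(x)}$ satisfies $\En(E_j,F)\le t^t\eps_j^{-16}$.
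\item If $G$ is clean and $\mu(G)\ge\gamma$, then $\mu_2(G^2\setminus E_j)\le20\eps_j$.
\end{enumerate}
\end{lemma}

For $f\in[-1,1]^{nq}$, let $V_f(x)=\sum_if_i(x_i)^2$. For a product distribution $Q$, define the \emph{window}
\[
W(Q,f)=\Big\{x:\ |f(x)-\E_Qf|\le\rho\big(\sqrt{\E_QV_f}+\rho\big)\Big\}.
\]
Windows separate distant distributions:
\begin{equation}\label{eq:windows}
h(Q,Q')>3\rho\quad\Longrightarrow\quad W(Q,f)\cap W(Q',f)=\emptyset\ \text{ for some }f\in[-1,1]^{nq}.
\end{equation}
To see this, take $f_w=(Q_w-Q'_w)/(Q_w+Q'_w)$, with $0/0=0$, and set $\chi=\sum_wf_w(Q_w-Q'_w)$. Then $\chi=\E_Qf-\E_{Q'}f=\E_QV_f+\E_{Q'}V_f$ and $\chi\ge h(Q,Q')^2$. A common point of the windows would give $\chi\le2\rho\sqrt\chi+2\rho^2$, and hence $\sqrt\chi\le3\rho$.

\begin{lemma}\label{lem:local}
For any data set, the sets $T_{ab}$ of Algorithm 1 have the following properties.
\begin{enumerate}[(a)]
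\item Every nonempty $T=T_{ab}$ satisfies $\mu(T\setminus W(Q^T,f))\le\gamma^4$ for all $f\in[-1,1]^{nq}$.
\item If $G$ is clean for $P$ and $\mu(G)\ge2\gamma$, then at least a $\gamma^3$ fraction of the pairs $(a,b)$ satisfy $\mu(G\setminus T_{ab})\le\gamma^4$ and $h(P,Q^{T_{ab}})\le3\rho$.
\end{enumerate}
\end{lemma}

We now prove the theorem. By Lemma~\ref{lem:regular}, the empirical distribution of the $N$ original points is regular with probability at least $1-\delta$. The inliers then form a clean set of measure at least $\alpha$. Lemma~\ref{lem:local}(b) gives a set $T_{ab}$ of measure at least $\alpha-\gamma$ with $h(P,Q^{T_{ab}})\le3\rho$. By maximality, some output $Q$ has $h(P,Q)\le6\rho$. Since $100\le\alpha^{-7}$ and $2\le\alpha^{-1/t}$, we have $36\rho^2\le t\alpha^{-C/t}$.

By \eqref{eq:windows} and Lemma~\ref{lem:local}(a), the sets behind two different outputs intersect in measure at most $2\gamma^4$. Let $k=\lceil1/\alpha\rceil+1\le2/\alpha$. The union of $k$ such sets would have measure at least
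\[
k(\alpha-\gamma)-k^2\gamma^4\ge1+\alpha-2\gamma/\alpha-4\gamma^4/\alpha^2>1 .
\]
So there are at most $\lceil1/\alpha\rceil$ outputs. Finally, $R=O(\log(2n))$ and all matrices have dimension $(nq)^t\le N$, so the running time is $\mathrm{poly}(N)$. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}

At termination, \eqref{eq:test} fails for $v=f^{\otimes t}$. Part (a) follows from Proposition~\ref{prop:swap} and the fact that $\nu\ge1/2$ on $E$.

For part (b), let $A$ be the sum of $vv^\top$ over all iterations. Each iteration removes weight equal to the left side of \eqref{eq:test}, and the total weight is at most one. Hence $\int_{S\times S}\langle A,\bar\Phi\rangle\le\eps^4$. The pairs in $S\times S$ with $\langle A,\bar\Phi\rangle>\eps^2$ therefore have measure at most $\eps^2$.

Each iteration lowers the weight of a pair by at most $v^\top\Phi v$. Thus every pair in $S^2\setminus E$ has $\langle A,\Phi\rangle>1/2$. By cleanness and (R2), the pairs in $G^2$ with $\langle A,\Phi\rangle>1/2$ and $\langle A,\bar\Phi\rangle\le\eps^2$ have measure at most $4\cdot2(\eps^2+\xi)\le16\eps^2$. Adding the two bounds proves the claim. \qed

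\subsection{Proof of Lemma~\ref{lem:block}}

Suppose that the endpoints of every edge of a graph $H'$ have common $H$-neighbors of measure at least $\theta$. Integrate
\[
(F(x)-F(y))^{2t}\le2^{2t-1}\big[(F(x)-F(z))^{2t}+(F(z)-F(y))^{2t}\big]
\]
over the common neighbors $z$, and then over $(x,y)\in H'$. This gives $\En(H',F)\le4^t\theta^{-1}\En(H,F)$. Any two points of $S$ have common $E'$-neighbors of measure at least $\mu(E(a))/3\ge\gamma/6$. Two applications of the inequality give the factor $6\cdot16^t\gamma^{-4}\le\gamma^{-6}$. Also, a point of $S$ has an $E'$-neighbor and hence an $E$-neighbor. This proves (a).

For (b), define
\[
G'=\{y\in G:\mu(G\setminus E(y))\le\gamma^3\},\qquad Z=\{x:\mu(E(x)\cap G)<2\gamma^3\}.
\]
Markov's inequality gives $\mu(G\setminus G')\le\eta/\gamma^3$, so $\mu(G')\ge\gamma/2$. Every point of $G'$ is joined in $E'$ to every point outside $Z$. By symmetry of $E$,
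\[
\int_{a\in G}\mu(E(a)\cap Z)=\int_{x\in Z}\mu(E(x)\cap G)\le2\gamma^3 .
\]
Hence the points $a\in G'$ with $\mu(E(a)\cap Z)\le\gamma/6$ have measure at least $\gamma/2-12\gamma^2\ge\gamma/4$. For such a point, $\mu(E(a))\ge\gamma/2$, so at least two thirds of $E(a)$ lies outside $Z$. Therefore $G'\subseteq\Block(E,a)$. \qed

\subsection{Proof of Lemma~\ref{lem:rounds}}

We use downward induction on $j$. Both claims hold for the complete graph $E_R$, since $0\le F\le\sqrt n$ and $n^t\le\eps_R^{-1}$. Assume them for $j+1$, and write $\eps=\eps_j$, so that $\eps_{j+1}=\gamma^4\eps$. At most $1/\eps$ sets are selected in round $j$.

\paragraph{Part (a).} Fix a selected set $S$; it has measure at least $\gamma/2$. By Lemma~\ref{lem:block}(a) and averaging over one endpoint, there is a number $m\ge0$ with
\[
\int_S(F-m)^{2t}\le K:=2\gamma^{-7}t^t(\gamma^4\eps)^{-16}.
\]
Let $E=\Filter(S,\eps)$ and $\Gamma=\eps^{-4}(8t)^t$. The entries of $f$ lie in $[0,1]$, so $\sum_i(f_i(x_i)-f_i(y_i))^2\le f(x)+f(y)$. Lemma~\ref{lem:filter}(a) gives
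\begin{equation}\label{eq:energy}
\En(E,f)\le2\eps^{-4}t^t\,2^t\int_SF^{2t}\le\Gamma\,(m^{2t}+K).
\end{equation}
We claim that
\begin{equation}\label{eq:sqrt}
\En(E,F)\le2\Gamma+2^{t+1}\sqrt{\Gamma K}.
\end{equation}
Note that $(F(x)-F(y))^2\le|f(x)-f(y)|$. By Cauchy--Schwarz, any set of edges of measure $\beta$ thus contributes at most $\sqrt{\beta\,\En(E,f)}$ to $\En(E,F)$. If $m^{2t}\le K$, this gives $\En(E,F)\le\sqrt{2\Gamma K}$.

Suppose instead that $m^{2t}>K$, so that $\En(E,f)\le2\Gamma m^{2t}$. On edges with $F(x)+F(y)\ge m$, we have $|F(x)-F(y)|\le|f(x)-f(y)|/m$. These edges contribute at most $2\Gamma$. Every other edge has an endpoint with $F<m/2$, so by Markov's inequality the other edges have measure at most $2\cdot4^tK/m^{2t}$. They contribute at most $2^{t+1}\sqrt{\Gamma K}$. This proves \eqref{eq:sqrt}.

Sum \eqref{eq:sqrt} over the selected sets. Using $8^t\le10^{-6}/\gamma$, $2^{t+1}\le1/\gamma$ and $\eps\le\gamma^8$, we get
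\[
\En(E_j,F)\le\tfrac12t^t\big(\gamma^{-1}\eps^{-5}+\gamma^{-37}\eps^{-11}\big)\le t^t\eps^{-16}.
\]

\paragraph{Part (b).} By Lemma~\ref{lem:block}(b), some scanned set $S$ satisfies $\mu(G\setminus S)\le20\gamma\eps$. Whether or not $S$ is selected, the selected squares cover $S\times S$ up to measure $\eps$. They therefore cover $G^2$ up to measure $40\gamma\eps+\eps\le2\eps$. By Lemma~\ref{lem:filter}(b), the filters remove at most a further $\eps^{-1}\cdot17\eps^2$ from $G^2$. The total is less than $20\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

\paragraph{Part (a).} Let $S=S_a$ and $Q=Q^T$. By Lemma~\ref{lem:block}(a), $T\subseteq S$. Both sets have measure at least $\gamma/2$. The coefficients of $V_f$ lie in $[0,1]$, so Lemmas~\ref{lem:rounds}(a) and~\ref{lem:block}(a) give a number $m\ge0$ with
\[
\int_S\big(\sqrt{V_f}-m\big)^{2t}\le K_0:=t^t\gamma^{-136}.
\]
The averages of $f$ and $V_f$ over $T$ equal their expectations under $Q$. Averaging over $T$ and using Jensen's inequality, we find
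\[
m\le\sqrt{\E_QV_f}+(2K_0/\gamma)^{1/(2t)}\le\sqrt{\E_QV_f}+\rho/8 .
\]
Next, $\sum_i(f_i(x_i)-f_i(y_i))^2\le2V_f(x)+2V_f(y)$. The calculation in \eqref{eq:energy} therefore gives $\En(\Filter(S,\eps_0),f)\le t^t\gamma^{-34}(m^{2t}+K_0)$. By Jensen's inequality and Lemma~\ref{lem:block}(a),
\[
\int_T(f-\E_Qf)^{2t}\le\frac{\En(T\times T,f)}{\mu(T)}\le t^t\gamma^{-42}(m^{2t}+K_0)\le t^t\gamma^{-42}\big(\sqrt{\E_QV_f}+\rho\big)^{2t}.
\]
Since $\rho^{2t}=t^t\gamma^{-140}$, Markov's inequality proves the claim.

\paragraph{Part (b).} By Lemmas~\ref{lem:rounds}(b) and~\ref{lem:block}(b), at least a $\gamma/4$ fraction of the points $a$ satisfy $\mu(G\setminus S_a)\le20\gamma^5$. Fix such a point. The set $G\cap S_a$ has measure at least $\gamma$. By Lemmas~\ref{lem:filter}(b) and~\ref{lem:block}(b), at least a $\gamma/4$ fraction of the points $b$ satisfy $\mu((G\cap S_a)\setminus T_{ab})\le17\gamma^{13}$. Thus $\mu(G\setminus T_{ab})\le\gamma^4$ for at least a $\gamma^2/16\ge\gamma^3$ fraction of the pairs.

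Fix such a pair and any $f\in[-1,1]^{nq}$. Under $P$, the function $f$ is a sum of independent terms in $[-1,1]$ and has variance at most $\E_PV_f$. By Bernstein's inequality, the complement of $W(P,f)$ has probability at most $2e^{-\rho^2/2}\le2\gamma^{70}$. This complement is a union of two halfspaces. So (R1) and cleanness give $\mu(G\setminus W(P,f))\le\gamma^4$. Since $\mu(G\cap T_{ab})>2\gamma^4$, part (a) shows that $W(P,f)$ meets $W(Q^{T_{ab}},f)$. This holds for every $f$, so \eqref{eq:windows} gives $h(P,Q^{T_{ab}})\le3\rho$. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Let $G$ be the set of inliers. Call an item \emph{common} if $P_w\ge1/(100nq)$, and \emph{rare} otherwise. The probabilities of the rare items sum to at most $0.01$. A \emph{pattern} $J$ is a set of common items on distinct coordinates. Let $P(J)$ be the probability of containing all of them, and let $P^J$ be the corresponding conditional law, which is again a product. Let $G_J$ be the set of inliers that contain $J$.

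Given its size, $G_J$ is an independent sample from $P^J$. Moreover, $P(J)\ge(100nq)^{-t}$ when $|J|\le t$. By the Chernoff bound, Lemma~\ref{lem:regular} and a union bound, the following event has probability at least $1-\delta/2$:
\begin{equation}\label{eq:event}
\begin{gathered}
\text{for every pattern with $|J|\le t$, we have $|G_J|\ge P(J)|G|/2$,}\\
\text{and the empirical distribution of $G_J$ is regular for $P^J$.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:trial}
Assume \eqref{eq:event}. With probability at least $(\gamma/(nq))^{6t}$, a trial produces a candidate $Q$ with
\[
P\{x:\ Q(x)\ge e^{-\Lambda}P(x)\}\ge0.95,\qquad\text{where }\Lambda=O(\rho^2\alpha^{-1/t}).
\]
\end{lemma}

By the lemma, some trial produces such a candidate $Q$ with probability at least $1-\delta/2$. For any product distribution $Q'$, the set $H(Q')=\{x:Q'(x)\ge e^{-\Lambda}P(x)\}$ agrees with a halfspace on the support of $P$. Indeed, we may take logarithms and assign a sufficiently negative coefficient to each item with $Q'_w=0$.

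By (R1), at least $0.9|G|$ inliers lie in $H(Q)$. By \eqref{eq:stable}, all but $\alpha N/2\le|G|/2$ of these lie in $H(Q')$ for some $Q'\in\mathcal L$. Since $|\mathcal L|\le400/\alpha$, one set $H(Q')$ contains at least an $\alpha/1000$ fraction of the inliers. Applying (R1) again gives $P(H(Q'))\ge\alpha/2000$. Therefore
\[
\ov(P,Q')\ge e^{-\Lambda}\alpha/2000\ge\exp(-t\alpha^{-C/t}).
\]
There are $\mathrm{poly}(N)$ trials, each with at most $t+1$ calls to Algorithm 1. Lemma~\ref{lem:committee}, with $\beta=\alpha/2$, bounds the cost of the last step. \qed

\subsection{Proof of Lemma~\ref{lem:trial}}

We prescribe a sequence of choices for the trial, show that these choices give a good candidate, and bound their probability.

\paragraph{The potential.} For a pattern $J$ and a set $U$ of data points containing $J$, put
\[
r=\frac{|U|}{|G_J|},\qquad \ell=\frac{|G_J\setminus U|}{|G_J|},\qquad \Psi(J,U)=r(\ell+\gamma).
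\]
Let $\kappa=(2/\alpha)^{1/t}$, and let $J$ be the set of items pinned so far. At the start of each execution of step (2), we maintain
\begin{equation}\label{eq:inv}
\ell\le1/2,\qquad \Psi(J,U)\le\kappa^{-|J|}\gamma/\alpha .
\end{equation}
This holds initially. Since $r\ge1-\ell\ge1/2$, it implies $\Psi\ge\gamma/2$, and hence $|J|\le t$. It also implies $r\le1/\alpha$ and $\ell\le2\gamma/\alpha$.

Within the data set $U$, the set $G_J\cap U$ is clean for $P^J$, because $r\ge1/2$. It has measure $(1-\ell)/r\ge\alpha/2\ge2\gamma$. We prescribe a pair $(a,b)$ as in Lemma~\ref{lem:local}(b). The resulting set $T$ loses at most $\gamma^4|U|\le\gamma|G_J|$ further inliers. From now on, $\ell$ refers to $(J,T)$. We have
\begin{equation}\label{eq:after}
\Psi(J,T)\le2\Psi(J,U),\qquad \ell\le3\gamma/\alpha,\qquad h(P^J,Q^T)\le3\rho .
\end{equation}

Let $w$ be a common item on an unpinned coordinate. Write $\hat P_w$ for the fraction of $G_J$ that contains $w$, and $L_w$ for the fraction of $G_J$ that contains $w$ and lies outside $T$. By (R1), $\hat P_w\ge P_w/2$. Pinning $w$ multiplies $r$ by $Q^T_w/\hat P_w$ and replaces $\ell$ by $L_w/\hat P_w$. Call $w$ \emph{safe} if $L_w\le\hat P_w/2$, and \emph{unsafe} otherwise.

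If pinning some safe item divides $\Psi(J,T)$ by at least $2\kappa$, we prescribe that pin. This restores \eqref{eq:inv}, and in particular it cannot happen when $|J|=t$. Otherwise we prescribe stopping. On stopping, every safe item satisfies
\[
\frac{\hat P_w}{Q_w}\le2\kappa\,\frac{L_w/\hat P_w+\gamma}{\ell+\gamma}\le2\kappa\Big(1+\frac{L_w}{\hat P_w(\ell+\gamma)}\Big),
\]
where $Q_w=Q_w^T$. Since $P_w\le2\hat P_w$, it follows that
\begin{equation}\label{eq:item}
P_w\log\frac{P_w}{Q_w}\le P_w\log(4\kappa)+\frac{2L_w}{\ell+\gamma}.
\end{equation}

\paragraph{The lost inliers.} Let $B$ be a set of common items on unpinned coordinates. Put $p_B=\sum_{w\in B}P_w$, and let $N_B(x)$ count the items of $B$ in $x$. Under $P^J$, this count is a sum of independent indicators, so $P^J(N_B>s)\le e^{2p_B-s}$. Let $u=2p_B+\log(1/\gamma)$. Integrating the tail bound and using (R1), we see that the average of $(N_B-u)_+$ over $G_J$ is at most $\gamma+n\xi\le2\gamma$. Consequently,
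\begin{equation}\label{eq:lost}
\sum_{w\in B}L_w\le\ell\big(2p_B+\log(1/\gamma)\big)+2\gamma .
\end{equation}

The probabilities of the unsafe items sum to at most $0.01$. Otherwise, some set $B$ of unsafe items has $0.01<p_B\le1.01$. The left side of \eqref{eq:lost} is then at least $p_B/4>1/400$. The right side is less than $1/400$, because $\ell\le3\cdot10^{-6}\alpha^2$ and $\log(1/\gamma)\le300/\alpha$.

Now let $B$ consist of the safe items with $P_w>4Q_w$. Each has $(\sqrt{P_w}-\sqrt{Q_w})^2\ge P_w/4$, so \eqref{eq:after} gives $p_B\le36\rho^2$. Summing \eqref{eq:item}, and using \eqref{eq:lost} and $\log(1/\gamma)\le\rho^2$, we obtain
\begin{equation}\label{eq:excess}
\sum_{w\in B}P_w\log\frac{P_w}{Q_w}\le p_B\log(4\kappa)+4p_B+2\log(1/\gamma)+4=O(\rho^2\alpha^{-1/t}).
\end{equation}

\paragraph{The pinned coordinates.} Let $I$ be the set of pinned coordinates, and use the subscript $I$ for marginals on $I$. Let $P'$ be $P_I$ conditioned on containing only common items. It is a product distribution, and $P_I\le P'\le P_I/0.99$ on its support. By \eqref{eq:event}, $\mu_I\ge\alpha P'/3$, so $\mathrm{KL}(P'\|\mu_I)\le\log(3/\alpha)$.

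By the chain rule, this divergence is the average over $y\sim P'$ of $\mathrm{KL}(P'\|Q_I)$, where $Q_I$ is built from $y$ as in step (3). We prescribe a string $y$ for which $\mathrm{KL}(P'\|Q_I)\le\log(3/\alpha)$. The negative part of a log-likelihood ratio has mean at most one, so
\begin{equation}\label{eq:pinned}
\E_{P'}\big(\log(P'/Q_I)\big)_+\le\log(3/\alpha)+1 .
\end{equation}

\paragraph{The likelihood ratio.} Draw $x\sim P$. With probability at least $0.98$, it contains no rare item and no unsafe item. Set $\theta_w=\min\{P_w/Q_w,4\}$, with $0/0=0$. On this event, $\log(P(x)/Q(x))\le Z_1+Z_2+Z_3$, where
\[
Z_1=\sum_{i\notin I}\log\theta_{(i,x_i)},\qquad
Z_2=\sum_{w\in B:\ x\text{ contains }w}\log\frac{P_w}{Q_w},\qquad
Z_3=\Big(\log\frac{P'(x_I)}{Q_I(x_I)}\Big)_+ .
\]
We set $Z_3=0$ outside the support of $P'$. Checking the cases $P_w\le4Q_w$ and $P_w>4Q_w$ separately gives
\[
P_w(\theta_w-1)-(P_w-Q_w)\le9\big(\sqrt{P_w}-\sqrt{Q_w}\big)^2 .
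\]
Sum this over the symbols of each unpinned coordinate. Independence and \eqref{eq:after} then give $\E e^{Z_1}\le e^{81\rho^2}$. The variables $Z_2$ and $Z_3$ are nonnegative, and their means are bounded by \eqref{eq:excess} and \eqref{eq:pinned}. Apply Markov's inequality to $e^{Z_1}$, $Z_2$ and $Z_3$, each with failure probability $0.01$. We conclude that $\log(P(x)/Q(x))=O(\rho^2\alpha^{-1/t})$ with probability at least $0.95$.

Finally, the trial makes at most $t+1$ choices of $(a,b)$, at most $t$ coin tosses, at most $t$ choices of an item, and one choice of $y$. It follows our prescriptions with probability at least $\gamma^{3(t+1)}(2nq)^{-t}q^{-t}\ge(\gamma/(nq))^{6t}$. \qed

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

We use the polynomial designs of Nisan and Wigderson \cite{NW}. Choose a prime $p\in[n/(2s),n/s]$, so that $p\ge s$, and label $sp$ of the coordinates by $[s]\times\mathbb F_p$. For each polynomial $g$ over $\mathbb F_p$ of degree at most $t$, let $S_g=\{(j,g(j)):j\in[s]\}$. There are $p^{t+1}\ge M$ such sets, and any two share at most $t$ coordinates.

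Use the alphabet $\{0,1\}$. Let $P^g$ be zero on $S_g$ and uniform elsewhere. For $g\ne g'$,
\[
h(P^g,P^{g'})^2\ge2(s-t)(2-\sqrt2)>s/2 .
\]
By the triangle inequality, a given $Q$ satisfies $h(P^g,Q)^2\le s/8$ for at most one $g$. A fixed list therefore succeeds for at most a third of the polynomials.

\subsection{Proof of Part (a)}

If $2^{-s}\ge2\alpha$, the uniform distribution $\mathcal U$ satisfies $\mathcal U\ge2\alpha P^g$ for every $g$. On input $\mathcal U$, the success probability averaged over $g$ is at most $1/3$, a contradiction. \qed

\subsection{Proof of Part (b)}

Choose $k$ with $(es/t)^t<2^k\le2(es/t)^t$. Pick $s$ vectors in $\mathbb F_2^k$ one at a time, each time avoiding all sums of fewer than $t$ earlier vectors. This is possible because there are at most $(es/t)^t$ such sums. Any $t$ of the chosen vectors are linearly independent. Their inner products with a uniform vector thus form a $t$-wise uniform string of length $s$. This string is zero with probability at least $2^{-k}\ge2\alpha$.

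Let $D^g$ place this random string on $S_g$ and independent uniform bits elsewhere. Then $D^g\ge2\alpha P^g$. The function $D^g/\mathcal U-1$ has squared norm at most $2^s$ in $L^2(\mathcal U)$. Its Fourier expansion involves only subsets of $S_g$ with more than $t$ elements, so these functions are orthogonal for different $g$. By Bessel's inequality, each query has expectations under $D^g$ and $\mathcal U$ that differ by more than $\tau$ for at most $2^s/\tau^2$ polynomials $g$.

Let the oracle return the expectation under $\mathcal U$ whenever this is allowed. Fix the random bits of an algorithm that makes at most $m$ queries. It returns the same list for all but $m2^s/\tau^2$ polynomials. Its success probability averaged over $g$ is therefore at most $1/3+m2^s/(\tau^2M)$. This must be at least $2/3$, which proves the claim. \qed

\section{Basic Lemmas}

\begin{lemma}[Uniform convergence]\label{lem:regular}
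There is a universal constant $C_0$ such that the empirical distribution of $m\ge C_0\xi^{-2}\big((nq)^{2t}+\log(2/\delta)\big)$ independent draws from a product distribution $P$ is regular for $P$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
For a class of sets of VC dimension $d$, the expected uniform deviation of an empirical measure on $m$ independent points is $O(\sqrt{d/m})$. Together with the bounded differences inequality, this gives (R1).

For (R2), consider the sets of pairs $\{\langle A,\Phi\rangle>u,\ \langle A,\bar\Phi\rangle\le\eta\}$. They are intersections of two halfspaces in the features $(\Phi,\bar\Phi)$, so they form a class of VC dimension $d=O((nq)^{2t})$. As in \cite{Hoeffding}, the empirical measure on pairs of distinct indices is an average, over permutations, of empirical measures of $\lfloor m/2\rfloor$ independent pairs. By Jensen's inequality, its expected uniform deviation from $P\otimes P$ is $O(\sqrt{d/m})$.

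Including the diagonal changes the deviation by at most $1/m$, and changing one point changes it by at most $2/m$. So the deviation is at most $\xi$ with probability at least $1-\delta/2$. Integrating over $u\in[0,1]$ and applying \eqref{eq:null} gives (R2).
\end{proof}

The next lemma is due, with other constants, to Jiang, Munagala and Wang \cite{JMW}. We include a proof along their lines.

\begin{lemma}[Stable committees]\label{lem:committee}
Given $M$ real functions on $\Omega$, called candidates, and $\beta\in(0,1)$, one can find in expected time $\mathrm{poly}(N,M,1/\beta)$ a set $\mathcal L$ of at most $200/\beta$ candidates such that every candidate $Q$ satisfies $\mu\{x:Q(x)>\max_{Q'\in\mathcal L}Q'(x)\}\le\beta$.
\end{lemma}
\begin{proof}
For a set $\mathcal C$ of candidates, write $\mathcal C(x)=\max_{Q\in\mathcal C}Q(x)$. Fix a nonempty $V\subseteq\Omega$ and an integer $k\ge1$. Let $g(Q,\mathcal C)$ be the fraction of $V$ on which $Q(x)>\mathcal C(x)$.

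Let $\pi$ be any distribution on candidates. If $Q$ and the $k$ members of $\mathcal C$ are drawn independently from $\pi$, then $\E g(Q,\mathcal C)\le1/(k+1)$ by symmetry. Hence an expected two attempts suffice to find $\mathcal C$ with $\E_{Q\sim\pi}g(Q,\mathcal C)\le2/k$. Let $\pi$ follow the multiplicative weights rule against these responses. Its average regret is at most $1/k$ after $m=O(k^2\log(2M))$ rounds \cite{FreundSchapire}. We obtain sets $\mathcal C_1,\dots,\mathcal C_m$ with $\frac1m\sum_sg(Q,\mathcal C_s)\le3/k$ for every $Q$.

Let $\lambda(x)$ be a median of $\mathcal C_1(x),\dots,\mathcal C_m(x)$. Every $Q$ exceeds $\lambda$ on at most a $6/k$ fraction of $V$. By averaging, some $\mathcal C_s$ is at least $\lambda$ on at least half of $V$. Add this set to $\mathcal L$, and remove those points from $V$. Among the removed points, any candidate exceeds $\mathcal L$ on measure at most $6\mu(V)/k$.

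Start with $V=\Omega$, and use $k=\lceil48\cdot2^{-j/2}/\beta\rceil$ in phase $j=0,1,\dots$, during which $\mu(V)\le2^{-j}$. Stop when $\mu(V)\le\beta/2$. Any candidate then exceeds $\mathcal L$ on measure at most $\beta/2+\sum_j2^{-j/2}\beta/8\le\beta$. The size of $\mathcal L$ is at most $164/\beta+\lceil\log_2(2/\beta)\rceil\le200/\beta$.
\end{proof}

\end{document}
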